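# ŁOJASIEWICZ THEOREMS FOR SUBANALYTIC MONOTONE OPERATORS ON $R^n$ AND THE ARROW–HURWICZ EQUATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X=R^n$ with its Euclidean inner product, and let $T:X\to X$ be a multivalued maximal monotone operator with at least one zero. We study the evolution equation

$$-\dot x(t)\in T(x(t)),\qquad x(0)\in\operatorname{dom}T. \tag{1.1}$$

Rockafellar [18] showed that a closed proper saddle-function on $X$ yields a maximal monotone operator whose zeros are the saddle-points. He proposed (1.1) as the general form of the Arrow–Hurwicz process [1] of adjustment towards economic equilibrium. The basic question about this process is how, and how fast, it settles down.

For analytic gradient systems, Łojasiewicz's theorem [15] says that bounded trajectories have finite length and converge at a power rate $O(t^{-\eta})$. Bolte, Daniilidis and Lewis [4] extended this to subanalytic convex functions, among others. These proofs need a decreasing potential, which a saddle-function does not supply.

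The general theory of (1.1) is qualitative. Time averages converge [2], limiting motions are isometric [9], [12], and strict convexity-concavity gives convergence [11]. The rates known to us require more: strong convexity, as in [17], or a cocoercive operator with an error bound, as in [8] and, for iterations, [5] and [14]. An error bound alone does not determine the rate. For the saddle-function

$$K(y,z)=yz+(z^{2k}-y^{2k})/2k,\qquad k\ge2, \tag{1.2}$$

$|T(x)|$ is comparable to $|x|$ near $0$. Yet $d|x|^2/dt=-2(y^{2k}+z^{2k})$, so nonzero solutions decay like $t^{-1/(2k-2)}$ and have infinite length.

We prove the following for every such $T$ whose graph is subanalytic. No continuity, strictness or constraint qualification is assumed.

* Every convergent solution converges at a power rate, and its velocity tends to zero at a power rate.
* Every solution approaches a rigid rotation at a power rate, provided the finitely many frequencies of $T$ satisfy a Diophantine condition. This condition always holds when $T$ is semialgebraic with rational or real algebraic coefficients.
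* A solution has finite length unless, after magnification, it turns at a fixed nonzero frequency along a sequence of times. In the absence of such oscillation, an error bound of rational exponent $\theta<1$ gives the optimal rate $t^{-\theta/(1-\theta)}$.

The arithmetic condition cannot be removed. In §5 we give a bilinear game with one linear constraint and an irrational parameter $\alpha$, for which all solutions have a power rate exactly when $\alpha$ is not a Liouville number. We do not compute the exponents in the first two statements.

The difficulty is that the flow of a nonsmooth subanalytic operator need not be subanalytic. We therefore apply subanalytic geometry to finite-dimensional data taken from a solution: its first two moments in §3, and triples of its points in §4.

**2. Saddle-functions and limiting rotations.** Let $X=Y\oplus Z$ be an orthogonal decomposition, and let $K(y,z)$ be concave in $y$ and convex in $z$. The associated operator is
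$$T(y,z)=\partial[-K(\cdot,z)](y)\times\partial[K(y,\cdot)](z).$$
It is maximal monotone when $K$ is closed and proper [18, Theorem 3].

Its graph is subanalytic in two main cases. If $K$ is semialgebraic, then so is $T$, by the Tarski–Seidenberg theorem, and algebraic coefficients are inherited. If $K$ is a real analytic saddle-function $L$ restricted to a product $Y_0\times Z_0$ of nonempty closed convex semialgebraic sets, as in [18, (2.5)], then

$$T=F+N_{Y_0\times Z_0},\qquad F=(-\nabla_yL,\nabla_zL), \tag{2.1}$$

where $N$ denotes the normal cone. For orthants, (1.1) is then the Arrow–Hurwicz equation.

We call a set or map *definable* if it is globally subanalytic. This class contains all semialgebraic sets and all bounded subanalytic sets, and it is closed under first-order definitions. We use four facts from [10].

(D1) If $f,g$ are continuous and definable on a compact set, and $f=0$ implies $g=0$, then $|g|\le C|f|^\eta$ for some $C,\eta>0$.

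(D2) A definable family of nonempty sets has a definable selection.

(D3) For a definable family of real functions on intervals, the total variation of each member is at most a fixed multiple of its supremum norm. (The number of intervals of monotonicity is uniformly bounded.)

(D4) A definable function of $s>0$ has, near $0$, a convergent Puiseux expansion, which may be differentiated termwise.

We also use the standard theory of (1.1) from [6]. Solutions are unique and Lipschitz, and they define a contraction semigroup $S(t)$ on the convex set $\operatorname{cl}\operatorname{dom}T$. Its generator is minus the least-norm selection of $T$. The vector $v(t)=-\dot x(t+)$ belongs to $T(x(t))$, is right continuous, and has nonincreasing norm. Write $p(t)=(x(t),v(t))$, and put
$$\Delta(p,q)=\langle x-y,v-w\rangle\quad\text{for }p=(x,v),\ q=(y,w).$$
Then $\Delta\ge0$ on the graph of $T$, and for almost every $t$

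$$\frac d{dt}|x(t+h)-x(t)|^2=-2\Delta(p(t),p(t+h)). \tag{2.2}$$

From now on a zero of $T$ is taken as the origin. The next result is essentially known; see Dafermos–Slemrod [9], and Holding–Lestas [12] for smooth saddle-functions.

PROPOSITION. *The set $\Omega$ of recurrent points of $S$ is closed and convex. There is a skew matrix $A$, zero on the orthogonal complement of $V=\operatorname{span}\Omega$, such that $S(t)=e^{-tA}$ on $\Omega$. There is a nonexpansive retraction $P:\operatorname{cl}\operatorname{dom}T\to\Omega$, commuting with $S(t)$, such that*

$$|S(t)x-e^{-tA}Px|\downarrow0,\qquad |x-Px|\le2\operatorname{dist}(x,\Omega). \tag{2.3}$$

PROOF. By the Arzelà–Ascoli theorem, choose $s_k>0$ with $s_{k+1}\ge2s_k$ such that $S(s_k)$ converges. Put $t_k=s_{k+1}-s_k\ge s_k$. Then
$$|S(2t_k)x-S(t_k)x|\le|S(s_{k+1})x-S(s_k)x|\to0 .$$
Along a subsequence, $S(t_k)$ therefore converges to a nonexpansive map $P$ with $P^2=P$, commuting with every $S(t)$. Its fixed point set $\Omega$ is closed, convex and invariant, and contains $0$.

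Since $S(t_k)\to I$ on $\Omega$, the points of $\Omega$ are recurrent and each $S(t)$ is isometric on $\Omega$. These isometries fix $0$, so they extend to a continuous semigroup $e^{-tA}$ of orthogonal maps of $V$.

The nonincreasing function $|S(t)x-S(t)Px|$ tends to zero along $t_k$. This gives the first part of (2.3) and shows that every recurrent point lies in $\Omega$. The second part holds for any nonexpansive retraction. ∎

We call $u(t)=e^{-tA}Px(0)$ the *limiting rotation* of the solution. Let $\mathcal U$ be the closure of $\{e^{-tA}:t\ge0\}$. It is a compact group of orthogonal matrices, hence a real algebraic set, and it preserves $\Omega$.

The *frequencies* of $T$ are the distinct numbers $\omega_1,\dots,\omega_m>0$ such that $i\omega_j$ is an eigenvalue of $A$. They are *Diophantine* if, for some $c,\tau>0$,

$$|k\cdot\omega|\ge c|k|^{-\tau}\quad\text{for every integer vector $k$ with }k\cdot\omega\ne0. \tag{2.4}$$

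Exact resonances are allowed, and the condition is empty when $A=0$.

The frequencies can be read off the graph of $T$. Call $(c,W,B)$ a *local rotation* if $W$ is a subspace, $B:W\to W$ is skew, and $B\xi\in T(c+\xi)$ for all small $\xi\in W$. For such $\xi$, the curve $c+e^{-tB}\xi$ is a recurrent solution, so it equals $e^{-tA}(c+\xi)$. Hence

$$Ac=0,\qquad A|_W=B. \tag{2.5}$$

Conversely, averaging a relative interior point of $\Omega$ over $\mathcal U$ gives a point $c$ for which $(c,V,A|_V)$ is a local rotation. Thus $\omega>0$ is a frequency exactly when some local rotation has the eigenvalue $i\omega$.

Suppose now that $T$ is semialgebraic with algebraic coefficients. The last condition is first-order and defines a finite set, so the frequencies are algebraic by the Tarski–Seidenberg theorem. For a fixed integer $d\ge1$, each nonzero $d\,k\cdot\omega$ is then an algebraic integer in a fixed number field. Its norm has modulus at least $1$ and its conjugates are $O(|k|)$. This proves (2.4) for such $T$.

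**3. Power rates.** Our first main result is the following.

THEOREM 1. *Let $T$ be a maximal monotone operator on $R^n$ with subanalytic graph and at least one zero. For every $M>0$ there are $C,\eta>0$ such that the following hold for all solutions with $|x(0)|,|v(0)|\le M$ and all $t\ge1$.*

(a) *If the solution converges to a point $\bar x$, then $|x(t)-\bar x|\le Ct^{-\eta}$.*

(b) *If the frequencies of $T$ are Diophantine, then $|x(t)-u(t)|\le Ct^{-\eta}$, where $u$ is the limiting rotation. In particular, this holds whenever $T$ is semialgebraic with real algebraic coefficients.*

In this section constants depend only on $T$ and $M$. Note that $|x(t)|,|v(t)|\le M$ for all $t$. Put
$$\rho(x,v)=|x-(I+T)^{-1}(x+v)| .$$
This function is Lipschitz, is definable on balls, and vanishes exactly on the graph of $T$. The distance from $(x,v)$ to the graph is at most $\sqrt2\,\rho(x,v)$. The first lemma is a form of the transportation formula [7].

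LEMMA 1. *If $p,p'$ are independent, identically distributed, bounded random points of the graph of $T$, then $\rho(Ep)^2\le\frac12E\Delta(p,p')$.*

PROOF. Let $Ep=(c,b)$, and let $q=(y,w)$ be the point of the graph with $y+w=c+b$. Then
$$0\le E\Delta(p,q)=\tfrac12E\Delta(p,p')+\Delta(Ep,q)=\tfrac12E\Delta(p,p')-|c-y|^2. \qquad ∎$$

The main step applies Łojasiewicz's inequality to moments of the occupation measure of a solution. Such moments are a familiar tool in optimal control [13].

LEMMA 2. *There are $C,\eta>0$ such that, for each solution as in Theorem 1 and each $t\ge4$, some $a\in[0,t]$ satisfies*

$$\rho\big(e^{-hA}x(a),\,Ae^{-hA}x(a)\big)\le Ct^{-\eta}\qquad(0\le h\le t^\eta). \tag{3.1}$$

PROOF. *Step 1: two functions of the moments.* Consider the compact set of pairs $(\bar p,\Sigma)$, where $\bar p=(c,b)\in X\times X$, $|\bar p|\le2M$, and $\Sigma$ is a symmetric matrix with $0\le\Sigma\le4M^2I$. Let $(\xi,\zeta)$ be a centered random vector in $X\times X$ with covariance $\Sigma$, and let $\xi'$ be an independent copy of $\xi$. Define
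$$f=|b|+\big|E(\xi\zeta^{\top}+\zeta\xi^{\top})\big|+\max_{|\ell|\le1/(4M)}\rho(\bar p+\Sigma\ell),$$
$$g=\max_{U\in\mathcal U}E\big\langle b+\zeta-A(c+\xi),\,U(c+\xi')\big\rangle^2 .$$
Both depend only on $(\bar p,\Sigma)$, and both are continuous and definable.

We claim that $f=0$ implies $g=0$. To see this, take $(\xi,\zeta)$ Gaussian, so that its support is the range $\mathcal L$ of $\Sigma$. If $f=0$, then $b=0$, and $v\in T(c+x)$ for all small $(x,v)\in\mathcal L$. Monotonicity gives $\langle x,v\rangle\ge0$ on $\mathcal L$. Since $E\langle\xi,\zeta\rangle=0$, this quadratic form vanishes on $\mathcal L$.

Let $W$ be the projection of $\mathcal L$ to the first factor, and let $\Pi$ be the orthogonal projection onto $W$. By polarization there is a skew map $B:W\to W$ with $\Pi v=Bx$ on $\mathcal L$. Put $\nu=\zeta-B\xi\in W^\perp$. Multiplying $E(\xi\zeta^\top+\zeta\xi^\top)=0$ by $\Pi$ on the left and by $I-\Pi$ on the right gives $E\xi\nu^\top=0$. So the jointly Gaussian vectors $\xi$ and $\nu$ are independent. Consequently $\mathcal L$ contains $(x,Bx)$ for every $x\in W$, and it contains $(0,\nu)$.

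Thus $(c,W,B)$ is a local rotation. By (2.5),
$$b+\zeta-A(c+\xi)=\nu,\qquad U(c+\xi')\in c+W .$$
Small multiples of $\pm\nu$ lie in $T(c)$, and $0\in T(0)$, so $\nu\perp c$. As also $\nu\perp W$, we get $g=0$. By (D1), $g$ is bounded by a constant times a positive power of $f$.

*Step 2: the moments of a solution.* Let $\bar p$ and $\Sigma$ be the mean and covariance of $p(a)$, with $a$ uniform on $[0,2t]$. Integrating the derivatives of $x$ and of $(x-c)(x-c)^\top$ shows that the first two terms of $f$ are $O(1/t)$. Taking a trace gives $E\Delta(p,p')=O(1/t)$.

For $|\ell|\le1/(4M)$, the function $1+\langle\ell,p-\bar p\rangle$ is a probability density with values in $[0,2]$. The mean of $p$ under this density is $\bar p+\Sigma\ell$. By Lemma 1, the last term of $f$ is $O(t^{-1/2})$. Therefore $g\le Ct^{-2\beta}$ for some $\beta\in(0,1]$.

*Step 3: comparison with a rotation.* Put $w=v-Ax$. Fix $h\in[0,t]$, and let $U=e^{-hA}$ and $Q=U\,E(xx^\top)\,U^\top+\epsilon I$ with $\epsilon>0$. Then
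$$E\langle w,Qw\rangle\le g+\epsilon E|w|^2,\qquad E\langle Ux,Q^{-1}Ux\rangle\le n .$$
Applying the Cauchy–Schwarz inequality and letting $\epsilon\to0$, we obtain

$$\frac1t\int_0^t|\langle w(a+h),e^{-hA}x(a)\rangle|\,da\le2\sqrt{ng}\le Ct^{-\beta}. \tag{3.2}$$

Since $\langle w,x\rangle=\langle v,x\rangle\ge0$,
$$\frac12\frac d{dh}|x(a+h)-e^{-hA}x(a)|^2\le\langle w(a+h),e^{-hA}x(a)\rangle .$$
Let $H=t^{\beta/2}$ and $\sigma=t^{-\beta/8}$. Integrating (3.2) over $0\le h\le2H$, we find $a\in[0,t]$ such that
$$|x(a+h)-e^{-hA}x(a)|\le C\sigma^2\qquad(0\le h\le2H).$$

Let $h\le H$ and $y=e^{-hA}x(a)$. The mean of $v$ over $[a+h,a+h+\sigma]$ is a difference quotient of $-x$, so the mean of $p$ there is $(y,Ay)+O(\sigma)$. On this interval $\Delta=O(\sigma)$. Lemma 1 gives $\rho(y,Ay)\le C\sigma^{1/2}$, which proves (3.1) with $\eta=\beta/16$. ∎

PROOF OF THEOREM 1. It suffices to treat large $t$, and we allow $\eta$ to decrease from line to line. Put
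$$\Phi(y)=\max_{U\in\mathcal U}\rho(Uy,AUy).$$
Then $\Phi(y)=0$ exactly when $e^{-tA}y$ is a solution, that is, when $y\in\Omega$. By (D1),

$$\operatorname{dist}(y,\Omega)\le C\Phi(y)^{\eta}\qquad(|y|\le M). \tag{3.3}$$

Let $a$ be given by Lemma 2.

(a) Let $\Pi$ now be the Haar mean of $\mathcal U$, which is the orthogonal projection onto $\ker A$. As the barycenter of a measure of full support, $\Pi$ lies in the relative interior of $\operatorname{conv}\mathcal U$. So does the compact set $\{(3U+\Pi)/4:U\in\mathcal U\}$. This set is therefore contained in $\operatorname{conv}\{e^{-hA}:0\le h\le h_0\}$ for some fixed $h_0$.

Put $y=(3x(a)+\Pi x(a))/4$. For large $t$, each $(Uy,AUy)$ is a convex combination of the points in (3.1). Those points lie within $Ct^{-\eta}$ of the graph, and $\Delta$ vanishes between any two of them. Lemma 1, applied to the nearby points of the graph, gives $\Phi(y)\le Ct^{-\eta/2}$. By (3.3) there is $y'\in\Omega$ with $|y-y'|\le Ct^{-\eta}$.

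The limit $\bar x$ is stationary, so $A\bar x=0$. Hence
$$|\bar x-y'|=\lim_{h\to\infty}|x(a+h)-e^{-hA}y'|\le|x(a)-y'| .$$
Square this, replace $y'$ by $y$, and write $e=x(a)-\Pi x(a)$. We get
$$|\bar x-\Pi x(a)|^2+\tfrac9{16}|e|^2\le\tfrac1{16}|e|^2+Ct^{-\eta}.$$
Therefore $|x(t)-\bar x|^2\le|x(a)-\bar x|^2\le2Ct^{-\eta}$.

(b) We first check that $\{e^{-hA}:0\le h\le H\}$ is $CH^{-\eta}$-dense in $\mathcal U$. This is trivial if $m=0$. Otherwise an element of $\mathcal U$ is described by an angle vector $\vartheta$ in the closure of $\{h\omega\}$ modulo $2\pi$. In particular $e^{ik\cdot\vartheta}=1$ whenever $k\cdot\omega=0$.

For $N\ge2$, consider
$$\psi(\varphi)=\Big(\frac1m\sum_j\cos^2\frac{\varphi_j}2\Big)^N .$$
Its Fourier coefficients are nonnegative, sum to $1$, and vanish unless all $|k_j|\le N$. The constant coefficient is the largest, because $\psi\ge0$. By (2.4), the mean of $\psi(h\omega-\vartheta)$ over $[0,H]$ is at least $(2N+1)^{-m}-CN^\tau/H$. So if $H\ge C'N^{m+\tau}$, some $h\le H$ satisfies $\psi(h\omega-\vartheta)\ge\frac12(2N+1)^{-m}$. For this $h$,
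$$\sum_j\sin^2\frac{h\omega_j-\vartheta_j}2\le C\frac{\log N}N,$$
which proves the density assertion.

Together with (3.1), it gives $\Phi(x(a))\le Ct^{-\eta}$. By (2.3) and (3.3),
$$|x(t)-u(t)|\le|x(a)-Px(a)|\le2\operatorname{dist}(x(a),\Omega)\le Ct^{-\eta}. \qquad ∎$$

**4. Finite length.** Call a continuous curve $\gamma:R\to X$ a *helix* if it is not affine and $|\gamma(a+h)-\gamma(a)|$ is independent of $a$ for each $h$. These are the non-straight screw lines of von Neumann and Schoenberg [16]. We say that a solution *oscillates* if there are times $t_k\to\infty$ with $v(t_k)\ne0$ for which the curves
$$a\mapsto\frac{x(t_k+a)-x(t_k)}{|v(t_k)|}$$
converge locally uniformly to a helix. Time is not rescaled here. The next theorem thus says that turning at frequencies which tend to $0$ or to $\infty$ cannot by itself produce infinite length.

THEOREM 2. *Let $T$ be as in Theorem 1, and let $x(t)$ be a solution that does not oscillate. Then it has finite length and converges to a zero $\bar x$ of $T$. If $\theta\in(0,1)$ is rational and*

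$$\operatorname{dist}(x,T^{-1}(0))\le C|v|^\theta\quad\text{for all }(x,v)\text{ in the graph near }(\bar x,0), \tag{4.1}$$

*then*

$$|v(t)|=O(t^{-1/(1-\theta)}),\qquad\int_t^\infty|v(a)|\,da=O(t^{-\theta/(1-\theta)}). \tag{4.2}$$

Such a $\theta$ always exists, by (D1). The equation $\dot x=-|x|^{1/\theta-1}x$ shows that both exponents are optimal. Example (1.2) shows that oscillation must be excluded.

We need four lemmas. Fix $\varepsilon=1/(1200(n+1)^2)$, a point $\bar x$, and a compact definable subset $G$ of the graph of $T$. For a triple of points $p_i=(x_i,v_i)\in G$, with indices modulo $3$, put
$$\delta=\sum_i\Delta(p_i,p_{i+1}),\qquad\Gamma=\frac12\sum_i\langle v_i+v_{i+1},x_{i+1}-x_i\rangle .$$
These are its dissipation and its circulation. Expansion gives

$$\langle v_1-v_0,x_2-x_0\rangle=\Gamma+\tfrac12\big[\Delta(p_0,p_1)+\Delta(p_0,p_2)-\Delta(p_1,p_2)\big]. \tag{4.3}$$

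For $s,r>0$, call the triple an *$(s,r)$-vortex* if
$$|v_i|\le s,\qquad|x_i-x_j|\le r,\qquad|\Gamma|\ge\varepsilon sr .$$
Its *shape* is the list of vectors $(x_i-x_0)/r$ and $v_i/s$. Let $\lambda(s,r)\in[0,\infty]$ be the maximum of $sr^2/\delta$ over all $(s,r)$-vortices, or $0$ if there are none. A vortex attaining the maximum is *extremal*. Roughly, $\lambda$ measures the length a solution can travel while circling with speed $s$ at radius $r$.

Since $|\Gamma|\le3sr$, identity (4.3) shows that every triple in $G$ with $|v_i|\le s$ and $|x_i-x_j|\le r$ satisfies

$$|\langle v_1-v_0,x_2-x_0\rangle|\le\varepsilon sr+\big(1+3\lambda(s,r)/r\big)\delta \tag{4.4}$$

when $\lambda(s,r)$ is finite.

We bound $\lambda$ by comparing a vortex with a nearby one that turns at a different rate. The idea resembles the scaling argument of Bénilan and Crandall [3] for homogeneous operators.

LEMMA 3. *Let $(x_i,v_i)$ be an extremal $(s,r)$-vortex, and let $(y_i,w_i)$ be a $((1+\alpha)s,(1+\beta)r)$-vortex, where $|\alpha|,|\beta|\le\frac12$. Suppose that $|y_i-x_i|\le d$ and that corresponding vectors of the two shapes differ by at most $\sigma$. Then*

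$$\varepsilon|\alpha-\beta|\le\frac{2r}{\lambda(s,r)}+11\sigma+\frac{3d}r(|\alpha|+2\sigma). \tag{4.5}$$

PROOF. Put $a_i=y_i-x_i$ and $b_i=w_i-v_i$. Adding the inequalities $\langle w_i-v_{i+1},y_i-x_{i+1}\rangle\ge0$ gives
$$0\le\delta+\sum\langle v_i-v_{i+1},a_i-a_0\rangle+\sum\langle b_i,x_i-x_{i+1}\rangle+\sum\langle a_i,b_i\rangle .$$
Here $a_i-a_0$ is within $\frac32r\sigma$ of $\beta(x_i-x_0)$, and $b_i$ is within $\frac32s\sigma$ of $\alpha v_i$. The first two sums therefore total $\beta(\Gamma+\delta/2)+\alpha(\delta/2-\Gamma)$, with error at most $11sr\sigma$. The third sum is at most $3ds(|\alpha|+2\sigma)$.

Reversing the cyclic order changes the sign of $\Gamma$. Hence
$$|\alpha-\beta|\,|\Gamma|\le2\delta+11sr\sigma+3ds(|\alpha|+2\sigma).$$
Divide by $sr$. ∎

LEMMA 4. (a) *There are $C,N$, depending only on $G$ and $\bar x$, with the following property. Suppose that $s,R>0$, and that $|x-\bar x|\le R$ whenever $(x,v)\in G$ and $|v|\le s$. Then one can choose $r_j\in[2^{-j-1}R,2^{-j}R]$, $j\ge0$, so that $\sum\lambda(s,r_j)\le CR$ after at most $N$ terms are omitted.*

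(b) *Suppose that $|x-\bar x|\le c|v|^\theta$ on $G$, with $\theta\in(0,1]$ rational. Then there is $\Lambda\ge2$ such that $\lambda(s,r)\le\Lambda s^\theta$ whenever $s\le1/\Lambda$ and $r/s\notin[1/\Lambda,\Lambda]$.*

PROOF. (a) Select an extremal vortex definably in $(s,r)$. Where none exists, assign shape $0$ and positions $\bar x$. By (D3), for fixed $s$ the shape has total variation at most $C$ in $r$, and the positions have total variation at most $CR$.

Put $R_j=2^{-j}R$, and let $V_j$ be the variation of the positions on $[R_j/2,R_j]$. Omit the indices for which the shape varies by more than $\sigma_0=\varepsilon/280$ on this interval. Their number is bounded, and we choose their $r_j$ arbitrarily.

Let $j$ be any other index. If some $r$ in the interval admits no vortex, take it as $r_j$. Otherwise divide the interval into $l=2+\lfloor V_j/R_j\rfloor$ equal parts. On at least one part, the shape changes by at most $2\sigma_0/l$ and the positions change by at most $2V_j/l\le2R_j$. Let $r_j$ be the right endpoint of that part.

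Apply (4.5) to its two endpoints, with $\alpha=0$, $1/(2l)\le|\beta|\le1/l$ and $d\le4r_j$. This gives
$$\frac\varepsilon{2l}\le\frac{2r_j}{\lambda(s,r_j)}+\frac{70\sigma_0}l .$$
Hence $\lambda(s,r_j)\le8(2R_j+V_j)/\varepsilon$. Sum over $j$.

(b) Suppose the assertion fails for every $\Lambda$. Select counterexamples and extremal vortices definably in $\Lambda$, and reparametrize by $s\downarrow0$. Along the resulting curve, $\lambda(s,r(s))/s^\theta\to\infty$, and $r(s)/s$ tends to $0$ or $\infty$. By (D4), $sr'(s)/r(s)\to\kappa$ with $\kappa\ne1$.

Again by (D4), the bounded shape has derivative $o(1/s)$, and the positions have derivative $O(s^{\theta-1})$. Also $r=O(s^\theta)$, because $\varepsilon sr\le|\Gamma|\le3s\max|x_i-x_j|$.

Compare the vortices at $s$ and at $(1-z)s$, where $z=z_0r/s^\theta$ and $z_0$ is a small constant. Then $z=O(z_0)$, and
$$\alpha=-z,\qquad\beta=-(\kappa+o(1))z+O(z^2),\qquad\sigma=o(1)z,\qquad d\le Cz_0r .$$
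Choose first $z_0$ and then $s$ small. Inequality (4.5) gives $\varepsilon|1-\kappa|z/4\le2r/\lambda(s,r)$. So $\lambda(s,r)=O(s^\theta)$, a contradiction. ∎

LEMMA 5. *Let $h\mapsto e_h\in R^n$ be continuous on $[0,H]$, and let $\mu>0$. If $|\langle e_h-e_{h'},e_{h'}\rangle|\le\mu$ whenever $h\le h'$, then $|e_0|^2-|e_H|^2\le4(n+1)^2\mu$.*

PROOF. Otherwise choose $h_0<\dots<h_{n+1}$ with $|e_{h_i}|^2-|e_{h_{i+1}}|^2=4(n+1)\mu$. The $n+1$ vectors $f_i=e_{h_i}-e_{h_{i+1}}$ satisfy $|f_i|^2\ge(4n+2)\mu$, and $|\langle f_i,f_j\rangle|\le4\mu$ for $i\ne j$. Their Gram matrix is strictly diagonally dominant. They are therefore linearly independent, which is impossible in $R^n$. ∎

LEMMA 6. *Given a solution and $\Lambda\ge2$, there is $C$ with the following property. Let $r_j\downarrow0$ with $r_{j+1}\ge r_j/4>0$. Let $I$ be an interval of length $\tau$ on which*
$$p(t)\in G,\qquad 0<s/2\le|v(t)|\le s,\qquad|x(t)-\bar x|\le r_0/8 .$$
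*Call $j$ central if $r_j/s\in[1/\Lambda,\Lambda]$. If the solution does not oscillate, or if no index is central, then*

$$s\tau\le C\Big(s+\sum_jr_j+\sum_{j\text{ not central}}\lambda(s,r_j)\Big). \tag{4.6}$$

PROOF. We may assume the right side is finite. Write $\Delta(a,b)$ for $\Delta(p(a),p(b))$. By (2.2),

$$\int_{\{a\,:\,a,\,a+h\in I\}}\Delta(a,a+h)\,da\le s^2h^2/2. \tag{4.7}$$

For $t\in I$, let $e_h$ be the mean of $v$ over $[t,t+h]$, with $e_0=v(t)$. We estimate the measure of the times $t$ that violate

$$|\langle e_h-e_{h'},e_{h'}\rangle|\le48\varepsilon s^2\qquad(0\le h\le h') \tag{4.8}$$

for some $h'$ in a given range.

*Step 1: a noncentral index.* Put $r=r_j$, $H=r/s$ and $\chi=1+3\lambda(s,r)/r$. For $a\in I$ let
$$f(a)=\frac1H\int_{b\in I,\ |b-a|\le H}\Delta(a,b)\,db ,$$
and let $f=0$ outside $I$. By (4.7), $\int f\le r^2$. The one-sided Hardy–Littlewood maximal inequality gives
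$$\sup_{h>0}\frac1h\int_t^{t+h}f\le\frac{\varepsilon^2sr}\chi$$
outside a set of measure at most $(r+3\lambda(s,r))/(\varepsilon^2s)$.

Take $t$ outside this set, with $[t,t+H]\subset I$. Let $h'\in[H/4,H]$ and $0<h\le h'$. Choose $a,b,c$ independently and uniformly in
$$[t,t+h],\qquad[t,t+\varepsilon H],\qquad[t+h'-\varepsilon H,t+h'] ,$$
respectively. Each of $\Delta(a,b)$, $\Delta(a,c)$ and $\Delta(b,c)$ has mean at most $\varepsilon sr/\chi$. By (4.4),
$$|E\langle v(a)-v(b),x(c)-x(b)\rangle|\le4\varepsilon sr .$$

Subtracting the same expression with $h=h'$ gives $|\langle e_h-e_{h'},\xi\rangle|\le8\varepsilon sr$, where $\xi=E(x(c)-x(b))$. Since $|\xi+h'e_{h'}|\le2\varepsilon r$, we obtain
$$h'|\langle e_h-e_{h'},e_{h'}\rangle|\le12\varepsilon sr .$$
Thus (4.8) holds for all $h'\in[H/4,H]$, the case $h=0$ following by continuity.

*Step 2: the central indices.* Assume the solution does not oscillate. We claim there is $\ell$, independent of $I$ and $s$, such that (4.8) holds for all $h'\in[1/(4\Lambda),\Lambda]$ whenever

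$$[t-\ell,t+\ell]\subset I,\qquad\iint_{[t-\ell,t+\ell]^2}\Delta\le s^2/\ell. \tag{4.9}$$

Otherwise take counterexamples $t_k,s_k$ with $\ell=k$, so that $t_k\ge k$. Pass to a subsequence along which $|v(t_k)|/s_k$ converges and the curves
$$\gamma_k(a)=\frac{x(t_k+a)-x(t_k)}{s_k}$$
converge locally uniformly to a curve $\gamma$.

By (2.2), $|\gamma_k(a+h)-\gamma_k(a)|^2$ is nonincreasing in $a$. By (4.9), its decrease over a bounded interval, integrated over a bounded range of $h$, tends to zero. So the chord lengths of $\gamma$ are independent of $a$. As there is no oscillation, $\gamma(a)=-ae$ for some vector $e$.

Put $u_k(a)=v(t_k+a)/s_k$. Integrate the inequality
$$\langle u_k(a)-u_k(b),\gamma_k(a)-\gamma_k(b)\rangle\ge0$$
in $b$, first over $[a,a+1]$ and then over $[a-1,a]$, using $\gamma_k'=-u_k$. The two results are
$$\langle u_k(a),e\rangle\ge|e|^2-o(1),\qquad\langle u_k(a),e\rangle\le|e|^2+o(1),$$
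uniformly for $a\in[0,\Lambda]$. Also $e_{h'}/s_k\to e$ uniformly for $h'\in[1/(4\Lambda),\Lambda]$. Hence (4.8) holds for large $k$, a contradiction. This proves the claim.

By (4.7) and Markov's inequality, the times $t\in I$ that fail (4.9) have measure bounded in terms of $\ell$ alone.

*Step 3: conclusion.* Put $H_0=r_0/s$. The intervals $[r_j/4s,\,r_j/s]$ cover $(0,H_0]$. Suppose that some $t$ with $[t,t+H_0]\subset I$ lies outside all the exceptional sets. Then (4.8) holds for every $h'\le H_0$, and Lemma 5 gives
$$|e_0|^2-|e_{H_0}|^2\le192(n+1)^2\varepsilon s^2<3s^2/16 .$$
But $|e_0|\ge s/2$ and $|e_{H_0}|\le s/4$. So no such $t$ exists. Thus $\tau$ is at most $H_0$ plus the sum of the exceptional measures, which is (4.6). ∎

PROOF OF THEOREM 2. If the limiting rotation were not constant, then $\lim|v(t)|$ would be positive and the solution would oscillate, by the Proposition. So $x(t)$ converges to a zero $\bar x$. We may assume that $v(t)$ never vanishes, since otherwise the solution is eventually constant.

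Suppose that $|v(t)|\to s_\infty>0$. Let $G$ be the part of the graph in a closed ball containing all the points $p(t)$. Take $s=\frac32s_\infty$ and $R$ large, and choose $r_j$ by Lemma 4(a). Choose $\Lambda$ so that every omitted index is central. Then (4.6) bounds the length of every sufficiently late time interval, which is absurd. Hence $v(t)\to0$.

The distance from $x(t)$ to each zero is nonincreasing. So, for large $t$,
$$|x(t)-\bar x|\le2\operatorname{dist}(x(t),T^{-1}(0))\le c|v(t)|^\theta .$$
Now let $G$ be the part of the graph where $|v|\le1$ and $|x-\bar x|\le c|v|^\theta$. Take $\Lambda$ from Lemma 4(b). For small $s$, take $r_j$ from Lemma 4(a) with $R=16cs^\theta$.

The sum of $\lambda(s,r_j)$ over the noncentral indices is at most $CR+N\Lambda s^\theta$. By (4.6), the solution spends time at most $Cs^{\theta-1}$ with speed in $(s/2,s]$, and travels length at most $Cs^\theta$ during that time.

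Summing over dyadic values of $s$, we find that the speed falls below $s$ by time $Cs^{\theta-1}$, and that the length remaining after a large time $t$ is at most $C|v(t)|^\theta$. This is (4.2). ∎

Since $T$ may be discontinuous, a rate for $x(t)$ does not immediately give one for $v(t)$. The lemmas supply it even when the solution oscillates.

COROLLARY 1. *If $T$ is as in Theorem 1, every convergent solution satisfies $|v(t)|=O(t^{-\eta})$, with the exponent of Theorem 1(a).*

PROOF. If $\lim|v(t)|>0$, all the magnified limit curves are constant, and Theorem 2 gives a contradiction. So $v(t)\to0$.

Let $G$ be the part of the graph where $|x-\bar x|\le|v|\le1$. Take $\Lambda$ from Lemma 4(b) with $\theta=1$, and take $r_j$ from Lemma 4(a) with $R=s$. Discard those $r_j$ that are at least $s/\Lambda$. No remaining index is central, and the first remaining radius is at least $s/(4\Lambda)$.

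By (4.6), there is $\tau_0$ such that, for small $s$, the conditions $s/2\le|v|\le s$ and $|x-\bar x|\le s/(32\Lambda)$ cannot hold throughout an interval of length $\tau_0$. Therefore, for large $t$,
$$|v(t+\tau_0)|\le\max\{\tfrac12|v(t)|,\ 32\Lambda|x(t)-\bar x|\}.$$
Iterate from $t/2$ to $t$ and use Theorem 1(a). ∎

COROLLARY 2. *Let $T$ be the Arrow–Hurwicz operator (2.1), with $L$ real analytic and $Y_0,Z_0$ closed, convex and semialgebraic. Suppose that a saddle-point exists, and that at each saddle-point the bilinear form $\nabla^2_{yz}L$ vanishes on $\ker\nabla^2_{yy}L\times\ker\nabla^2_{zz}L$. Then every solution has finite length, converges to a saddle-point, and satisfies (4.2) for each $\theta$ as in (4.1).*

The Hessian condition holds, for example, if either diagonal block is nonsingular. Neither uniqueness of the saddle-point nor strict complementarity is needed.

PROOF. Let $J=DF(c)$ at a saddle-point $c$, and let $X_0=\ker(J+J^\top)$. The hypothesis says that $\langle J\xi,\xi'\rangle=0$ for all $\xi,\xi'\in X_0$.

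Take the local rotation $(c,V,A|_V)$ of §2. Near $c$, the normal cones at points of $c+V$ are orthogonal to $V$. So $A|_V$ is the compression of $J$ to $V$. Skewness forces $V\subset X_0$, and then $A=0$. Thus every solution converges.

Now take for $c$ the limit of a solution. Suppose that magnified curves $\gamma_k$ converge to a helix $\gamma$, and fix $H>0$. By (2.2),

$$-\iint_{[0,H]^2}\langle\gamma_k'(a)-\gamma_k'(b),\gamma_k(a)-\gamma_k(b)\rangle\,da\,db\to0. \tag{4.10}$$

The contributions of $F$ and of the normal cone to this quantity are nonnegative, so both tend to zero. The first shows that the chords of $\gamma$ over $[0,H]$ lie in $X_0$.

Consider $\langle\gamma_k'(a)-\gamma_k'(b),\gamma_k(b')-\gamma_k(b)\rangle$. The contribution of $F$ tends to zero by the hypothesis. The normal cone is cyclically monotone, so its triples satisfy $|\Gamma|\le\delta/2$. By (4.3), its contribution tends to zero in $L^1([0,H]^3)$.

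Passing to the weak limit, we find that $\gamma'(a)-\gamma'(b)$ is almost everywhere orthogonal to the span of these chords, in which it also lies. So $\gamma$ is affine on $[0,\infty)$. Its chord lengths are independent of the base point, so it is affine on $R$, a contradiction. Theorem 2 now applies. ∎

If $T$ is cocoercive, (4.10) directly forces $\gamma'$ to be constant. Hence (4.2) holds for every solution of a subanalytic cocoercive equation with a zero. For these operators it doubles the exponent $\theta/(2(1-\theta))$ given by the error-bound method of [5] and [8].

**5. A counterexample.** One might expect Theorem 1(b) to hold without the arithmetic hypothesis, as Theorem 1(a) does. It fails already for a linear rotation plus a normal cone, the kind of operator used in [18, §4].

Let $Y=Z=R^2$, and let $\alpha\in(0,1)$ be irrational. Take the operator (2.1) with

$$L(y,z)=y_1z_1+\alpha y_2z_2,\qquad Y_0=R^2,\qquad Z_0=\{z:z_1+z_2\le1\}. \tag{5.1}$$

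THEOREM 3. *For the game (5.1), every solution approaches its limiting rotation at a power rate if and only if $\alpha$ is not a Liouville number. For every irrational $\alpha\in(0,1)$, some solution satisfies $\limsup t^2|x(t)-u(t)|>0$.*

PROOF. Put $w_j=z_j+iy_j$. In the interior of $\operatorname{dom}T$ the equation reads $\dot w_1=iw_1$, $\dot w_2=i\alpha w_2$. Hence the frequencies are $1$ and $\alpha$, and
$$\Omega=\{|w_1|+|w_2|\le1\}.$$
If $\alpha$ is not a Liouville number, Theorem 1(b) applies.

For the other assertions, let $p_k/q_k\in(0,1)$ be approximants of $\alpha$ with $q_k\to\infty$, and put $t_k=1/|q_k\alpha-p_k|$. By Baire's theorem there is an angle $\varphi$ such that $q_k\varphi$ is at distance more than $2$ from the multiples of $2\pi$ for infinitely many $k$. Keep only those $k$. The point $\xi=(\frac12,\frac12e^{i\varphi})$ lies on the boundary of $\Omega$ and in the interior of $\operatorname{dom}T$.

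We claim that $Px_0=\xi$ for some $x_0\ne\xi$. Suppose not, and restrict the maps $e^{tA}S(t)$ to a small sphere about $\xi$. As $t$ runs over $[0,\infty]$, they form a homotopy from the inclusion to $P$. This homotopy omits $\xi$, because $e^{tA}S(t)x=\xi$ implies $Px=\xi$. The inclusion has degree $1$ about $\xi$. The map $P$ has degree $0$, because $\Omega$ misses an open ray issuing from $\xi$. This contradiction proves the claim.

Let $x(t)$ start at $x_0$, so that $u(t)=(\frac12e^{it},\frac12e^{i(\alpha t+\varphi)})$. The distance from $u(t)$ to the boundary of $\operatorname{dom}T$ is
$$b(t)=\frac1{\sqrt2}\Big(\sin^2\frac t2+\sin^2\frac{\alpha t+\varphi}2\Big).$$
Whenever $|x(t)-u(t)|<b(t)$, both curves rotate freely, so their distance is locally constant. Consequently

$$|x(t)-u(t)|\ge\min\Big\{|x_0-\xi|,\ \min_{[0,t]}b\Big\}. \tag{5.2}$$

For $0\le t\le t_k$, the number
$$q_k(\alpha t+\varphi)-p_kt=q_k\varphi+(q_k\alpha-p_k)t$$
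is at distance at least $1$ from the multiples of $2\pi$. Hence one of $t$ and $\alpha t+\varphi$ is at distance at least $1/(2q_k)$ from them. By (5.2), for some $c>0$ and all large $k$,
$$|x(t_k)-u(t_k)|\ge c\,q_k^{-2}.$$

By Dirichlet's theorem the approximants can always be chosen with $t_k\ge q_k$, which gives the last assertion. If $\alpha$ is a Liouville number, they can be chosen with $\log t_k/\log q_k\to\infty$, and then no power rate holds. ∎

## References

1. K. J. Arrow, L. Hurwicz and H. Uzawa, *Studies in linear and non-linear programming*, Stanford Univ. Press, 1958.
2. J.-B. Baillon and H. Brezis, *Une remarque sur le comportement asymptotique des semigroupes non linéaires*, Houston J. Math. 2 (1976), 5–7.
3. Ph. Bénilan and M. G. Crandall, *Regularizing effects of homogeneous evolution equations*, Contributions to analysis and geometry, Johns Hopkins Univ. Press, 1981, 23–39.
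4. J. Bolte, A. Daniilidis and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim. 17 (2007), 1205–1223.
5. J. M. Borwein, G. Li and M. K. Tam, *Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity*, arXiv:1510.06823.
6. H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
7. R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, *ε-enlargements of maximal monotone operators: theory and applications*, Reformulation: nonsmooth, piecewise smooth, semismooth and smoothing methods, Kluwer, 1999, 25–43.
8. E. R. Csetnek, A. Eberhard and M. K. Tam, *Convergence rates for boundedly regular systems*, Adv. Comput. Math. 47 (2021).
9. C. M. Dafermos and M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups*, J. Functional Analysis 13 (1973), 97–106.
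10. L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996), 497–540.
11. R. Goebel, *Stability and robustness for saddle-point dynamics through monotone mappings*, Systems Control Lett. 108 (2017), 16–22.
12. T. Holding and I. Lestas, *Stability and instability in saddle point dynamics*, Parts I and II, IEEE Trans. Automat. Control 66 (2021).
13. J. B. Lasserre, D. Henrion, C. Prieur and E. Trélat, *Nonlinear optimal control via occupation measures and LMI-relaxations*, SIAM J. Control Optim. 47 (2008), 1643–1666.
14. T. Liu and B. F. Lourenço, *Concrete convergence rates for common fixed point problems under Karamata regularity*, arXiv:2407.13234.
15. S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, Seminari di Geometria 1982–1983, Univ. Bologna, 1984, 115–117.
16. J. von Neumann and I. J. Schoenberg, *Fourier integrals and metric geometry*, Trans. Amer. Math. Soc. 50 (1941), 226–251.
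17. G. Qu and N. Li, *On the exponential stability of primal-dual gradient dynamics*, IEEE Control Systems Lett. 3 (2019), 43–48.
18. R. T. Rockafellar, *Monotone operators associated with saddle-functions and minimax problems*, Nonlinear functional analysis, Proc. Sympos. Pure Math. 18, Part 1, Amer. Math. Soc., 1970, 241–250.
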